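# The Malitsky–Semenov Extragradient Algorithm Converges for Steps up to 0.565/L on Monotone Lipschitz Variational Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** *The algorithm of Malitsky and Semenov uses one value of the mapping and one projection onto the feasible set per iteration. For a solvable variational inequality whose mapping is monotone and $L$-Lipschitz on a Hilbert space, they proved weak convergence when the step satisfies $\lambda L<1/3$. For the same algorithm and under the same hypotheses, we prove weak convergence for $\lambda L\le 2\sqrt2/5=0.5656\ldots$. A known example rules out every $\lambda L\ge1/\sqrt3=0.5773\ldots$; the interval between these constants remains undecided. The proof applies monotonicity and the Lipschitz condition at auxiliary points outside the trajectory. We also show that, in finite dimensions, the threshold is exactly $1/2$ if monotonicity is weakened to Minty's inequality at the solutions.*

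**Keywords:** *variational inequality, monotone mapping, subgradient extragradient method, step size, integral quadratic constraint.*

## PROBLEM STATEMENT

Given a real Hilbert space $H$, a set $C\subseteq H$ and a mapping $A:H\to H$, we study the problem

$$\text{find } x\in C:\quad (Ax,y-x)\ge0\quad\forall y\in C, \tag{1}$$

and write $VI(A,C)$ for its set of solutions. Except in Theorem 2, our hypotheses are those of [1]:

- $C$ is closed and convex;
- $A$ is monotone and $L$-Lipschitz on the whole of $H$, where $L>0$;
- problem (1) has a solution.

Malitsky and Semenov [1] combined Popov's reuse of the previous value of $A$ [2] with the half-space projection of Censor, Gibali and Reich [3]. Their main theorem gives weak convergence of the resulting method, Algorithm 1 below, for steps $\lambda$ with $\lambda L<1/3$.

Larger steps have since been justified for several methods with one evaluation per iteration. The range $\lambda L<\sqrt2-1$ appears in the analysis of the projected reflected gradient method [4]. The range $\lambda L<1/2$ appears in [5] for single-call extragradient methods and in [6] for the forward-reflected-backward method. Estimates of the same kind give $\lambda L<1/2$ for Algorithm 1, and we know of no larger published range for it with a general set $C$.

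For the forward-reflected-backward method on general monotone inclusions, the constant $1/2$ is exact [7]. When $C=H$, the sharp constant is $1/\sqrt3$, and a plane rotation is the worst case; see [8] for affine mappings and [9] for nonlinear ones. The projected case of the reflected gradient method is listed as open in [8]. The preprint [9], which we quote from memory and do not use, presents $1/2$ as the limit under constraints for Popov's two-projection method and for the forward-reflected-backward method.

We prove that Algorithm 1 converges weakly, for every closed convex $C$, whenever

$$\lambda^2L^2\le 8/25 .$$

The rotation shows that this fails at $\lambda^2L^2=8/24$. Thus our range covers more than $97.9\%$ of the largest possible one. We also construct an example showing that no argument can pass $1/2$ if it uses monotonicity only through the inequality $(Ay,y-z)\ge0$ for $y\in C$ and $z\in VI(A,C)$, as the basic estimate of [1] does.

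The method of proof comes from control theory. Our inequalities for normal vectors are multipliers of Zames–Falb type [10], and the continuation argument adapts that of Megretski and Rantzer [11]. Such tools were applied to optimization methods in [12] and to games in [13]. It is known that pairwise monotonicity and Lipschitz inequalities do not guarantee a monotone Lipschitz extension [14], and that they can be strengthened by adjoining a point [15]. The new ingredients here are Lemma 2, which adjoins an infinite chain of points and eliminates it in closed form, and Lemma 4, which controls the half-space projection.

## AUXILIARY STATEMENTS

We use two standard facts [16]. The metric projection $P_C$ is nonexpansive, and $y=P_Cx$ exactly when $y\in C$ and $(x-y,z-y)\le0$ for all $z\in C$. By Minty's lemma, for monotone continuous $A$ a point $z\in C$ solves (1) exactly when $(Ay,y-z)\ge0$ for all $y\in C$. We also need Opial's lemma in the following form.

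**LEMMA 1** [16]. Let $F\subseteq H$ be nonempty. Suppose that $\|x_n-z\|$ converges for each $z\in F$ and that all weak sequential cluster points of $(x_n)$ lie in $F$. Then $(x_n)$ converges weakly to a point of $F$.

Let $\ell^2=\ell^2(\mathbb Z;H)$, with scalar product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. Define

$$(S\xi)_n=\xi_{n+1},\qquad \Delta=S-I,\qquad M=\Delta\Delta^*=2I-S-S^{-1}.$$

The operator $M$ is self-adjoint, and its spectrum lies in $[0,4]$. Throughout the paper $\kappa=2\sqrt2/5$, and for $\mu\in[0,4]$ we put

$$D(\mu)=\Big(\mu-\frac1{32}\Big)^2+\frac12,\qquad a(\mu)=2.65+3.4\,\frac{\mu+1/32}{D(\mu)},\qquad b(\mu)=0.17\,\frac{257/32-\mu}{D(\mu)}.$$

Terminating decimals are exact unless we say that they are rounded.

**LEMMA 2.** Let $G:H\to H$ be monotone and $\kappa$-Lipschitz. For a sequence $(y_n)_{n\in\mathbb Z}$ in $H$, put $s_n=y_{n+1}-y_n$ and $e_n=Gy_{n-1}-Gy_n$. If $s\in\ell^2$, then

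$$\kappa^2\langle a(M)s,s\rangle-\langle a(M)e,e\rangle-2\langle e,b(M)S^{-1}s\rangle\ge0. \tag{2}$$

**Proof.** Extend the scalar product of $H$ to $H+iH$ *bilinearly*, so that the square of $p+iq$ is $\|p\|^2-\|q\|^2+2i(p,q)$. Denote the corresponding bilinear form on $\ell^2+i\ell^2$ by $[\cdot,\cdot]$. Let

$$\Gamma=\{y+i\kappa^{-1}Gy:\ y\in H\}.$$

The hypotheses on $G$ say that the square of the difference of two points of $\Gamma$ has nonnegative real and imaginary parts.

Put $W_{2n}=W_{2n+1}=y_n+i\kappa^{-1}Gy_n$ and $h_k=W_{k+1}-W_k$. Then $h_{2n}=0$ and $h_{2n+1}=s_n+iq_n$, where $q=-\kappa^{-1}Se$. With $\eta=1/\sqrt{32}$ and $\zeta=i\eta$, define

$$\Phi(\xi)=[\xi,\xi]+\zeta^{-1}[h+\Delta\xi,h+\Delta\xi],\qquad \xi\in\ell^2+i\ell^2 .$$

If $W_k+\xi_k\in\Gamma$ for all $k$, then both $\xi_k$ and $(h+\Delta\xi)_k$ are differences of points of $\Gamma$. In that case $\operatorname{Re}\Phi(\xi)\ge0$.

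Let $r=(\zeta I+M)^{-1}h$ and $\xi^0=-\Delta^*r$. Then $h+\Delta\xi^0=\zeta r$, and expansion gives

$$\Phi(\xi^0+\chi)=[r,h]+[\chi,\chi]+\zeta^{-1}[\Delta\chi,\Delta\chi].$$

Choose $\xi$ so that $\operatorname{Re}\xi=\operatorname{Re}\xi^0$ and $W_k+\xi_k\in\Gamma$ for all $k$. This sequence is square summable because $\|\operatorname{Im}\xi_k\|\le\|\operatorname{Re}\xi_k\|$. We have $\xi=\xi^0+i\psi$ with $\psi\in\ell^2$, and therefore

$$0\le\operatorname{Re}\Phi(\xi)=\operatorname{Re}[r,h]-\|\psi\|^2\le\operatorname{Re}[r,h].$$

It remains to compute $[r,h]$. At even indices, the equation $(\zeta I+M)r=h$ reads $(2+\zeta)r_{2n}=r_{2n-1}+r_{2n+1}$. Substituting this at the odd indices, we find that the sequence $r'_n=r_{2n+1}$ satisfies

$$\big(M+(4\zeta+\zeta^2)I\big)r'=(2+\zeta)(s+iq).$$

Moreover,

$$\frac{2+\zeta}{\mu+4\zeta+\zeta^2}=\alpha(\mu)-i\beta(\mu),\qquad \alpha=\frac{2(\mu+\eta^2)}{D},\qquad \beta=\frac{\eta(8+\eta^2-\mu)}{D}.$$

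Hence

$$0\le \operatorname{Re}[r,h]=\langle\alpha(M)s,s\rangle-\langle\alpha(M)q,q\rangle+2\langle\beta(M)s,q\rangle .$$

Multiply this by $1.7\kappa^2$ and add $2.65(\kappa^2\|s\|^2-\|e\|^2)\ge0$. Since $\kappa\eta=0.1$, the result is (2). ∎

## ALGORITHM DESCRIPTION

We recall the method of [1]. Its stopping test is omitted, so that the sequences are always infinite.

**Algorithm 1**

1. Choose $x_0,y_0\in C$ and $\lambda>0$.
2. Put $x_1=P_C(x_0-\lambda Ay_0)$ and $y_1=P_C(x_1-\lambda Ay_0)$.
3. For $n=1,2,\dots$ put
$$\begin{cases}H_n=\{x\in H:\ (x_n-\lambda Ay_{n-1}-y_n,\,x-y_n)\le0\},\\ x_{n+1}=P_{H_n}(x_n-\lambda Ay_n),\\ y_{n+1}=P_C(x_{n+1}-\lambda Ay_n).\end{cases}$$

In the proof we shall change the mapping partway through the iteration, so we allow arbitrary vectors $g_n$ in place of $\lambda Ay_n$. A *run* consists of sequences $(g_n)_{n\ge0}$, $(y_n)_{n\ge0}$ and $(x_n)_{n\ge1}$ such that $y_0\in C$ and, for $n\ge1$,

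$$y_n=P_C(x_n-g_{n-1}),\qquad x_{n+1}=P_{H_n}(x_n-g_n).$$

Here $H_n=\{x:(u_n,x-y_n)\le0\}$ and $u_n=x_n-g_{n-1}-y_n$. In particular,

$$(u_n,y_n-y)\ge0\quad\forall y\in C. \tag{3}$$

Deleting initial terms of a run and renumbering produces a run again. We set $y_n=y_0$ for $n<0$ and $s_n=y_{n+1}-y_n$ for all $n\in\mathbb Z$. We also set

$$e_n=g_{n-1}-g_n,\qquad d_n=x_{n+1}-y_n,\qquad v_n=d_n-e_n\qquad(n\ge1),$$

with $e_n=d_n=v_n=0$ for $n\le0$. These definitions give

$$x_{n+1}-y_{n+1}=d_n-s_n,\qquad u_{n+1}=d_n-s_n-g_n\qquad(n\ge1). \tag{4}$$

**LEMMA 3.** In every run, $\|d_n\|\le\|e_n\|$ for $n\ge1$. If $u_n=0$, then $v_n=0$. Otherwise,

$$v_n=\min\{\|u_n\|,-(e_n,\nu_n)\}\,\nu_n,\qquad \nu_n=u_n/\|u_n\|. \tag{5}$$

If $z\in C$ and $(g_n,y_n-z)\ge0$, then

$$\|x_{n+1}-z\|^2\le\|x_n-z\|^2+\|d_n\|^2-\|x_n-y_n\|^2. \tag{6}$$

**Proof.** We have $x_{n+1}=P_{H_n}(y_n+u_n+e_n)$ and $y_n=P_{H_n}(y_n+u_n)$, so $\|d_n\|\le\|e_n\|$.

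Let $w_n=x_n-g_n-x_{n+1}=u_n-v_n$. If $u_n=0$, then $H_n=H$ and $w_n=0$. Otherwise $w_n=\max\{0,\|u_n\|+(e_n,\nu_n)\}\nu_n$, which gives (5). In both cases $(w_n,y_n-z)\ge0$ by (3). Now (6) follows from the identity

$$\|x_{n+1}-z\|^2-\|x_n-z\|^2=\|d_n\|^2-\|x_n-y_n\|^2-2(g_n+w_n,y_n-z).\qquad∎$$

## MAIN RESULT

We shall construct a quadratic form $Q(s,e)$ that the iteration bounds from above and Lemma 2 bounds from below. It is built from three operators, defined by

$$\begin{aligned}
100N&=84I+60S+36S^2+16S^3+4S^4,\\
100T&=-5S^{-3}-11S^{-2}-22S^{-1}+50I-2S-2S^2-S^3,\\
100E&=5S^{-3}+11S^{-2}-2S^{-1}+3I-2S-3S^2-9S^3-10S^4-5S^5.
\end{aligned}$$

Their coefficients were chosen to make Lemmas 4 and 6 hold simultaneously. Put $Y=I+(I-S)N$, $V=(S^{-1}-I)N$ and $Z=Y-V$. Explicitly,

$$\begin{aligned}
100Y&=184I-24S-24S^2-20S^3-12S^4-4S^5,\\
100V&=84S^{-1}-24I-24S-20S^2-12S^3-4S^4,\\
100Z&=-84S^{-1}+208I-4S^2-8S^3-8S^4-4S^5.
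\end{aligned}$$

For $s,e\in\ell^2$, define

$$Q(s,e)=\langle(2Y-I)s,s\rangle-2\langle e,(Y+N)s\rangle-2\|e-Ts\|^2-\tfrac12\|Es\|^2 .$$

**LEMMA 4.** In every run, for all $n\ge1$,

$$2(v_n,(Ys)_n)-2(u_n,(Vs)_n)\le2\|e_n-(Ts)_n\|^2+\tfrac12\|(Es)_n\|^2. \tag{7}$$

**Proof.** Call a finite sum $U=\sum c_kS^k$ *admissible* if

$$c_{-1}\ge c_{-2}\ge\dots\ge0\qquad\text{and}\qquad c_0\le c_1\le\dots\le0.$$

For such $U$, the vector $(Us)_n$ is a nonnegative combination of the vectors

$$s_{n-1}+\dots+s_{n-k}=y_n-y_{n-k},\qquad -(s_n+\dots+s_{n+k-1})=y_n-y_{n+k}.$$

Thus $(u_n,(Us)_n)\ge0$ by (3). The operator $V$ is admissible, and so are

$$\begin{aligned}
100(Y-4T)&=20S^{-3}+44S^{-2}+88S^{-1}-16(I+S+S^2+S^3)-12S^4-4S^5,\\
100\big(E+T-\tfrac54Z\big)&=81S^{-1}-207I-4S.
\end{aligned}$$

If $u_n=0$, the left side of (7) vanishes. Otherwise write $U_\nu=(\nu_n,(Us)_n)$ for each operator $U$. Admissibility gives

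$$V_\nu\ge0,\qquad Y_\nu\ge4T_\nu,\qquad -T_\nu\le E_\nu-\tfrac54Z_\nu .$$

Put $\varepsilon=(e_n,\nu_n)$ and $m=\min\{\|u_n\|,-\varepsilon\}$. By (5), the left side of (7) is $l=2mY_\nu-2\|u_n\|V_\nu$.

If $\varepsilon\ge0$, then $m=-\varepsilon$ and $l\le-8\varepsilon T_\nu\le2(\varepsilon-T_\nu)^2$.

If $\varepsilon<0$, then $0<m\le\|u_n\|$, so $l\le2mZ_\nu$. This proves (7) when $Z_\nu\le0$. When $Z_\nu>0$, we use $m\le-\varepsilon$ to obtain

$$\begin{aligned}
l&\le-2(\varepsilon-T_\nu)Z_\nu-2T_\nu Z_\nu\\
&\le2(\varepsilon-T_\nu)^2+\tfrac12Z_\nu^2+2E_\nu Z_\nu-\tfrac52Z_\nu^2\\
&\le2(\varepsilon-T_\nu)^2+\tfrac12E_\nu^2 .
\end{aligned}$$

Since $\|\nu_n\|=1$, inequality (7) holds in all cases. ∎

**LEMMA 5.** Consider a run in which $s,e\in\ell^2$ and $(g_n)$ is bounded. Suppose that some $z\in C$ satisfies $(g_n,y_n-z)\ge0$ for all $n\ge1$. Then $Q(s,e)\le K$, where $K$ depends only on $z$ and on the terms of the run with indices at most $6$.

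**Proof.** By Lemma 3, $d,v\in\ell^2$. Summing (6) and using (4), we get

$$\|s\|^2-2\langle d,s\rangle=\|d-s\|^2-\|d\|^2\le\|x_1-z\|^2+\|s_0\|^2. \tag{8}$$

By (4), the sequence $(u_n)$ is bounded and

$$u_{n+1}-u_n=\big((I-S^{-1})(d-s)\big)_n+e_n\qquad(n\ge2).$$

Also $(Vs)_n=(Ns)_{n-1}-(Ns)_n$ and $(Ns)_n\to0$. Summation by parts therefore shows that the following series converges and that

$$\sum_{n\ge1}(u_n,(Vs)_n)=\langle d-s,(Y-I)s\rangle+\langle e,Ns\rangle+K_0 .$$

The constant $K_0$ collects the initial boundary terms and involves only terms of the run with indices at most $6$.

Sum (7) over $n\ge1$ and substitute this identity and $v=d-e$. We obtain

$$2\langle d,s\rangle+2\langle(Y-I)s,s\rangle-2\langle e,(Y+N)s\rangle-2K_0\le2\|e-Ts\|^2+\tfrac12\|Es\|^2 .$$

This says that $Q(s,e)\le\|s\|^2-2\langle d,s\rangle+2K_0$, and (8) completes the proof. ∎

**LEMMA 6.** There is an absolute constant $\gamma>0$ such that $Q(s,e)\ge\gamma\|s\|^2$ for all $s,e\in\ell^2$ satisfying (2).

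**Proof.** Put $R=Y+Y^*-I-2T^*T-\frac12E^*E$ and $J=S(Y+N-2T)$, so that

$$100J=10S^{-2}+22S^{-1}+44I+168S+40S^2+16S^3-2S^4-8S^5-4S^6 .$$

Subtracting the left side of (2) from $Q(s,e)$ leaves

$$\langle(R-\kappa^2a(M))s,s\rangle+\langle(a(M)-2I)e,e\rangle-2\langle e,S^{-1}(J-b(M))s\rangle. \tag{9}$$

Under the Fourier transform, $S$ becomes multiplication by $\omega$, where $|\omega|=1$. The operator $M$ becomes multiplication by $\mu=2-t$, where $t=\omega+\omega^{-1}\in[-2,2]$. We use the same letters for operators and their symbols.

By Parseval's identity, (9) is the integral of a Hermitian form whose scalar $2\times2$ matrix depends continuously on $\omega$. By compactness, it suffices to show that this matrix is positive definite for every $\omega$. Since $a-2>0$, we need only prove that

$$p(t):=D\cdot\big((R-\kappa^2a)(a-2)-|J-b|^2\big)>0\qquad(-2\le t\le2).$$

The identity $\kappa^2(a-2.65)^2+b^2=3.7281/D$ gives

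$$\begin{aligned}p={}&D\cdot\big(0.65(R-0.848)-|J|^2\big)+3.4\big(\mu+\tfrac1{32}\big)(R-1.056)\\&+0.34\big(\tfrac{257}{32}-\mu\big)\operatorname{Re}J-3.7281 .\end{aligned} \tag{10}$$

Expanding the symbols in powers of $t$, we have exactly

$$\begin{aligned}
20000R&=41194+3197t+8074t^2+2274t^3-2821t^4-1510t^5-75t^6+105t^7+25t^8,\\
10^4|J|^2&=14900+4960t+9036t^2+4732t^3+592t^4+268t^5-52t^6-168t^7-40t^8,\\
100\operatorname{Re}J&=-4+51t+11t^2+28t^3+11t^4-4t^5-2t^6 .
\end{aligned}$$

Thus (10) is a polynomial $\sum_{k=0}^{10}p_kt^k$ with rational coefficients. Rounded to ten decimal places, they are as follows.

| $k$ | $p_k$ | $k$ | $p_k$ |
|---|---|---|---|
| 0 | 0.0480140674 | 6 | 0.3361530103 |
| 1 | −0.2265263452 | 7 | 0.0439048950 |
| 2 | 0.6791664893 | 8 | −0.0649820190 |
| 3 | 0.4095378760 | 9 | −0.0029867188 |
| 4 | −0.7691670337 | 10 | 0.0048125000 |
| 5 | −0.2236992529 | | |

Three successive divisions with remainder give the exact representation

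$$p=r_1+(t-1.892)^2\Big(r_2+(t-0.143)^2\big(r_3+(t+1.46)^2r_4\big)\Big),$$

where, with each five-place coefficient correct to within $10^{-5}$,

$$\begin{aligned}
r_1&=0.00526-0.01180\,(t-1.892),\\
r_2&=0.00147+0.00014\,(t-0.143),\\
r_3&=0.00268+0.00020\,(t+1.46),\\
r_4&=0.00481\,(t^2-4)^2+0.00085\,t^2+t\,(0.00255\,t^2-0.00522)+0.01940 .
\end{aligned}$$

Allowing for these errors, on $[-2,2]$ we have $r_1>0.003$, $r_2>0.001$ and $r_3>0.002$. The third term of $r_4$ has modulus at most $2\cdot0.0053$, so $r_4>0.008$. Hence $p>0$ on $[-2,2]$. ∎

Lemmas 5 and 6 bound $\|s\|$ once it is known to be finite. In the proof of the main theorem, finiteness is obtained by deforming a constant mapping into $\lambda A$.

**THEOREM 1.** Suppose that $C\subseteq H$ is closed and convex, $A:H\to H$ is monotone and $L$-Lipschitz, $VI(A,C)\ne\varnothing$, and

$$0<\lambda\le\frac{2\sqrt2}{5L}.$$

Then, for any starting points, the sequences of Algorithm 1 satisfy

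$$\sum_{n\ge1}\big(\|x_{n+1}-y_n\|^2+\|x_n-y_n\|^2\big)<\infty \tag{11}$$

and converge weakly to a common limit in $VI(A,C)$.

**Proof.** Fix $z\in VI(A,C)$. For $\theta\in[0,1]$, put

$$G_\theta y=\lambda\big((1-\theta)Az+\theta Ay\big).$$

Each $G_\theta$ is monotone and $\kappa$-Lipschitz, and

$$(G_\theta y,y-z)\ge0\quad\forall y\in C. \tag{12}$$

Call $\theta$ *good* if $s\in\ell^2$ for every run in which $g_n=G_\theta y_n$ for all sufficiently large $n$. When checking this property, we may delete initial terms and assume that $g_n=G_\theta y_n$ for all $n\ge0$.

The value $\theta=0$ is good. Indeed, in this case $e=0$ and hence $d=0$, so (4) and (6) give $s\in\ell^2$.

We claim that there is an absolute constant $\delta\in(0,1]$ with the following property: if $\theta'$ is good and $\theta'<\theta\le\min\{1,\theta'+\delta\}$, then $\theta$ is good.

Take a run with $g_n=G_\theta y_n$ for all $n\ge0$, and put $\rho=\|x_1-z\|$. For $m\ge6$, form a modified run from the same initial data by using $G_\theta$ for $n\le m$ and $G_{\theta'}$ for $n>m$. The following estimates refer to the modified run.

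Since $\theta'$ is good, $s\in\ell^2$, and hence $e,d\in\ell^2$. By (6) and (12), the sequence $(x_n)$ is bounded, and therefore so are $(y_n)$ and $(g_n)$. Lemma 5 gives $Q(s,e)\le K$, with $K$ independent of $m$.

Put $e'_n=G_\theta y_{n-1}-G_\theta y_n$ for $n\in\mathbb Z$. Lemmas 2 and 6 give $Q(s,e')\ge\gamma\|s\|^2$. The difference $f=e-e'$ vanishes for $n\le m$ and satisfies

$$\|f_{m+1}\|\le\delta\|y_{m+1}-z\|,\qquad \|f_n\|\le\delta\|s_{n-1}\|\quad(n>m+1).$$

For $1\le n\le m$ we have $\|d_n\|\le\|s_{n-1}\|$, so (6) yields $\|x_{m+1}-z\|\le\rho+\|s\|$. By (4), $\|y_{m+1}-z\|\le\rho+3\|s\|$. Consequently,

$$\|f\|\le\delta(\rho+4\|s\|).$$

The quadratic form $Q$ is bounded, $\|e'\|\le\|s\|$, and $\delta\le1$. Hence there is an absolute constant $c>0$ such that

$$|Q(s,e)-Q(s,e')|\le c\,\delta\,(\rho^2+\|s\|^2).$$

With $\delta=\min\{1,\gamma/(2c)\}$, these estimates give

$$\tfrac\gamma2\|s\|^2\le K+\tfrac\gamma2\rho^2 .$$

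The right side does not depend on $m$, and the modified run has the same points $y_0,\dots,y_m$ as the original one. Letting $m\to\infty$ proves the claim.

Finitely many applications of the claim show that $\theta=1$ is good. Algorithm 1 is a run with $g_n=G_1y_n$, so its sequences $s$, $e$ and $d$ lie in $\ell^2$. Together with (4), this proves (11).

The remaining argument is standard. Inequality (6) holds for every solution $z$, and $\sum\|d_n\|^2<\infty$. Thus $\|x_n-z\|$ converges for every solution $z$, and both sequences are bounded. For $y\in C$, monotonicity and (3) give

$$\lambda(Ay,y-y_n)\ge(g_n,y-y_n)\ge(x_n-y_n-e_n,\,y-y_n)\to0 .$$

Since $x_n-y_n\to0$, every weak sequential cluster point of $(x_n)$ lies in $C$ and, by Minty's lemma, solves (1). Lemma 1 now gives weak convergence of $(x_n)$ to a solution, and $(y_n)$ has the same weak limit. ∎

We recall the example that limits any further improvement (see [7, 8]). Let $C=H=\mathbb C$, regarded as a real plane, let $Ay=iLy$, and suppose that $k=\lambda L\ge1/\sqrt3$. Algorithm 1 reduces to $y_{n+1}=(1-2ik)y_n+iky_{n-1}$. One of its characteristic roots is

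$$\omega=\tfrac12-i\Big(k+\sqrt{k^2-\tfrac14}\Big),\qquad |\omega|\ge1 .$$

The starting points $y_0=1$ and $x_0=\omega+2ik$ give $y_n=\omega^n$, which does not converge.

The next theorem shows that Minty's inequality alone cannot give the range of Theorem 1. Part (i) is the familiar estimate of the type used in [5, 6]; the new assertion is part (ii).

**THEOREM 2.** Consider problems (1) in which $H$ is finite-dimensional, $C$ is closed and convex, $A$ is $L$-Lipschitz, $VI(A,C)\ne\varnothing$, and monotonicity is replaced by

$$(Ay,y-z)\ge0\qquad\forall y\in C,\ \forall z\in VI(A,C). \tag{13}$$

(i) If $0<\lambda L<1/2$, then Algorithm 1 converges to a solution of every such problem.

(ii) If $\lambda L>1/2$, then there is such a problem in $\mathbb R^3$, with affine $A$, on which Algorithm 1 fails to converge for some $x_0,y_0\in C$.

**Proof.** (i) Let $k=\lambda L$ and $z\in VI(A,C)$. Summing (6) over $1\le n\le m+1$ and using (4), we get

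$$\sum_{n=1}^m\big(\|s_n\|^2-2(d_n,s_n)\big)\le\|x_1-z\|^2+\|d_{m+1}\|^2 .$$

Here $2(d_n,s_n)\le k(\|s_{n-1}\|^2+\|s_n\|^2)$ and $\|d_{m+1}\|^2\le k\|s_m\|^2$. Therefore

$$(1-2k)\sum_{n\ge1}\|s_n\|^2\le\|x_1-z\|^2+k\|s_0\|^2 .$$

As before, (11) holds and $\|x_n-z\|$ converges for every solution $z$. By continuity, each cluster point $x$ satisfies $x=P_C(x-\lambda Ax)$ and so solves (1). Lemma 1 applies.

(ii) Let $H=\mathbb C\times\mathbb R$ and $C=\{(\xi,\tau):|\xi|\le\min\{1,\tau\}\}$. Fix $r$ with $1/2<r<\min\{1,\lambda L\}$, and let $\omega=e^{i\varphi}$ with $\varphi>0$ small. Define $q\in\mathbb C$ and $\delta\in\mathbb R$ by

$$(2-\bar\omega)q=1+\delta-(1+r)\omega,\qquad \operatorname{Re}\big((1-\bar\omega)q\big)=2\delta. \tag{14}$$

With $h=(1-\bar\omega)/(2-\bar\omega)=i\varphi+O(\varphi^2)$, elimination of $q$ gives

$$\delta(2-\operatorname{Re}h)=\operatorname{Re}\big(h(1-(1+r)\omega)\big).$$

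Thus (14) is solvable for small $\varphi$, with $\delta=O(\varphi^2)$ and $q\to-r$ as $\varphi\to0$. Moreover,

$$q+r-\delta=\frac{1-\omega+r|1-\omega|^2-\delta(1-\bar\omega)}{2-\bar\omega}=-i\varphi+\big(r-\tfrac12\big)\varphi^2+O(\varphi^3).$$

For small $\varphi$ we therefore have

$$|q|<\lambda L,\qquad \operatorname{Re}q<0,\qquad |\delta|<r/2,\qquad \operatorname{Re}q+r-\delta>0.$$

Define $\lambda A(\xi,\tau)=(q\xi,\,r-\delta)$. This mapping is affine and $L$-Lipschitz, and $0\in VI(A,C)$. Every $y=(\xi,\tau)\in C\setminus\{0\}$ satisfies $\tau>0$ and $|\xi|^2\le\tau$, so

$$\lambda(Ay,y)\ge(\operatorname{Re}q+r-\delta)\tau>0.$$

Hence $VI(A,C)=\{0\}$ and (13) holds.

Now put

$$y_n=(\omega^n,1),\qquad u_n=r(\omega^n,-1),\qquad g_n=\lambda Ay_n,\qquad x_n=y_n+g_{n-1}+u_n .$$

The vector $u_n$ satisfies (3), so $y_n=P_C(x_n-g_{n-1})$. The two equations in (14) give, respectively,

$$x_n-g_n-x_{n+1}=(1-\delta/r)u_n,\qquad (u_n,x_{n+1}-y_n)=0 .$$

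Thus $x_{n+1}=P_{H_n}(x_n-g_n)$, and we have a run that does not converge.

It remains to enter this run through steps 1 and 2 of Algorithm 1. Put $x_1'=x_1-u_1/2$ and $x_0'=x_1'+g_0$. As $\varphi\to0$, these points tend to $(1-r/2,\,1+r/2)$ and $(1-3r/2,\,1+3r/2)$, which are interior points of $C$. So both lie in $C$ for small $\varphi$.

Started from $x_0'$ and $y_0$, the algorithm produces $x_1'$, the same point $y_1$, and the same half-space $H_1$. Since $x_1'-g_1=x_2+(1/2-\delta/r)u_1$, it next produces $x_2$ and then follows the run. ∎

**Comment 1.** The proof of Theorem 1 also applies if $x_{n+1}=P_{H_n}(x_n-g_n)$ is replaced by $x_{n+1}=y_n+e_n$ in the definition of a run. Then $d_n=e_n$, $v_n=0$ and $w_n=u_n$. Hence (4) and (6) are unchanged, and (7) follows from the admissibility of $V$. The resulting iteration is the forward-reflected-backward method [6],

$$y_{n+1}=P_C(y_n-2\lambda Ay_n+\lambda Ay_{n-1}),\qquad y_0,y_1\in C.$$

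It therefore converges weakly under the hypotheses of Theorem 1. Thus the constant $1/2$, which is exact for this method on general monotone inclusions [7], is not exact for monotone variational inequalities (compare [9]).

**Comment 2.** The auxiliary points in Lemma 2 may lie outside $C$. The proof of Theorem 1 therefore uses the assumption, also made in [1], that $A$ is monotone and $L$-Lipschitz on all of $H$. The algorithm itself evaluates $A$ only on $C$.

In summary, the supremum of the constants $c$ such that $\lambda L<c$ guarantees weak convergence of Algorithm 1 on all solvable monotone Lipschitz problems lies in $[2\sqrt2/5,\,1/\sqrt3]$. We have not determined its exact value. For finite-dimensional problems satisfying only (13), the corresponding constant equals $1/2$.
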